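# Converse Minimax Theorems for Optimal Stopping with Variational Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite-horizon optimal stopping under variational preferences that are relevant and continuous from below, but not assumed to be time-consistent. Time-consistency is known to yield a minimax theorem when nature pays its penalty up to the stopping time. We prove converses. If information is discrete, the minimax theorem holds for all bounded payoff processes if and only if the preference is time-consistent. We determine all filtrations on which this equivalence is valid. If the preference is law invariant, and a continuous signal is followed by an independent fair coin toss, the minimax theorem holds for all bounded payoff processes if and only if the agent has multiplier preferences or maximizes expected payoff. Finally, on any filtration, an agent with strictly monotone preferences can always adopt the value and every optimal rule of a worst-case Bayesian if and only if she has recursive multiple priors.

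**Keywords:** Optimal Stopping, Minimax Theorem, Variational Preferences, Convex Risk Measures, Time-Consistency, Law Invariance, Entropic Risk

**JEL-Classification:** C61, C73, D81

## 1 Introduction

A firm timing an investment, or the holder of an American option, seldom knows the distribution of future payoffs. A natural procedure is to look for a least favorable model and to solve an ordinary stopping problem in that model. This procedure yields the correct value exactly when a *minimax theorem* holds. We ask which preferences have such a theorem.

An agent with *variational preferences* [16], or equivalently with a convex risk measure, values a payoff $Y$ at
$$\pi(Y)=\min_Q\big(E^Q[Y]+\alpha(Q)\big).$$
Stopping a process $X$ is then a game against nature, and the minimax theorem reads
$$\sup_\tau\inf_Q\big(E^Q[X_\tau]+\alpha_\tau(Q)\big)=\inf_Q\sup_\tau\big(E^Q[X_\tau]+\alpha_\tau(Q)\big),\tag{1}$$
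where $\alpha_\tau(Q)$ is the penalty for using $Q$ until $\tau$.

The standard route to (1) is *time-consistency*. For multiple priors, see Föllmer and Schied [8, Section 6.5], Riedel [20] and, without a dominating measure, Nutz and Zhang [19]. Engelage [6] develops the Snell envelope for the dynamic variational preferences of [17]. Bayraktar, Karatzas and Yao [1] prove (1) for time-consistent convex risk measures on a Brownian filtration. The minimax theorem in [6] is stated with $\alpha$ in place of $\alpha_\tau$; we shall see that this version requires positive homogeneity.

In [6], time-consistency is regarded as crucial. However, (1) is a statement about preferences at time zero, and it is not clear that it needs any dynamic structure. Indeed, Belomestny, Hübner, Krätschmer and Nolte [3] give sufficient conditions on a set of priors that do not involve time-consistency. The preprint version of [3] also shows that an auxiliary relation used in earlier proofs forces time-consistency. For robust Markov decision processes, [9] shows that rectangularity is necessary for dynamic programming. These two necessity results concern methods of solution. We are not aware of a converse to the identity (1) itself.

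We prove three converses for preferences that are relevant and continuous from below.

1. If information is discrete, as on the event trees of [7] and [17], then (1) holds for all bounded $X$ if and only if $\pi$ is time-consistent. On every filtration that is not discrete in the sense of Definition 4.1, this equivalence fails (Theorem 4.2).
2. Suppose that $\pi$ is law invariant and that a continuous signal is followed by an independent fair coin toss. Then (1) holds for all bounded $X$ if and only if the penalty is a positive multiple of relative entropy or $\pi$ is the expectation (Theorem 4.4). Necessity persists for continuous payoff processes on a Brownian filtration.
3. In [20], the agent behaves like a Bayesian who holds a worst-case prior. On any filtration, this property characterizes recursive multiple priors among strictly monotone variational preferences (Theorem 4.8).

The second result is the hardest. Kupper and Schachermayer [15] showed that law invariance and time-consistency lead to entropic risk; see [2] for a finite-horizon version, and [21] for a characterization of multiplier preferences by the sure-thing principle. We assume no recursion or separability, although, unlike [15], we do assume concavity and continuity from below. The difficulty is that a continuous signal lets the agent randomize, so that (1) can hold without time-consistency.

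We overcome this by showing that (1) prevents the agent from gaining through small side bets. This forces every local utility function in the sense of Machina [18] to be exponential. We then deduce that the penalty is a function of entropy, and finally that this function is linear. That timing options can make side bets attractive was observed in another model by Henderson and Hobson [11].

Section 2 sets up the model, and Section 3 treats the direct implication. The converses are stated in Section 4 and illustrated in Section 5. Section 6 concludes. The longer proofs are in the Appendix.

## 2 The Model

Fix an integer $T\ge1$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},P)$ with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. Relations between random variables hold almost surely. Stopping times take values in $\{0,\dots,T\}$, and $L^\infty_\tau:=L^\infty(\mathcal F_\tau)$. A *payoff process* is a bounded adapted process.

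Distributions $Q$ are absolutely continuous with respect to $P$ and are identified with their densities $D$. Relative entropy is $H(Q):=E[D\ln D]$.

### 2.1 Variational Preferences and Time-Consistency

**Assumption 2.1 (Main Assumption).** *The map $\pi:L^\infty\to\mathbb R$ is monotone and concave, with $\pi(0)=0$ and $\pi(Y+m)=\pi(Y)+m$ for $m\in\mathbb R$. It is continuous from below. It is also relevant: $\pi(-\varepsilon 1_A)<0$ whenever $\varepsilon>0$ and $P(A)>0$.*

We call such a map a *preference*.

**Remark 2.2.** We use the following standard facts; see [8, Chapter 4] and [12]. With the minimal penalty $\alpha(Q):=\sup_{Y\in L^\infty}(\pi(Y)-E^Q[Y])$, we have
$$\pi(Y)=\min_Q\big(E^Q[Y]+\alpha(Q)\big).$$
A minimizer is called a *worst-case distribution* for $Y$. The sets $\{\alpha\le r\}$, $r\ge0$, are nonempty, convex and weakly compact in $L^1$, hence uniformly integrable. Moreover, $\pi$ is continuous along bounded, almost surely convergent sequences.

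**Definition 2.3.** A *conditional preference* at $t$ is a monotone, conditionally concave map $\pi_t:L^\infty\to L^\infty_t$ with $\pi_t(0)=0$ and $\pi_t(Y+Z)=\pi_t(Y)+Z$ for $Z\in L^\infty_t$.

The preference $\pi$ is *time-consistent* if for every $t$ there is a conditional preference with $\pi=\pi\circ\pi_t$. If $\pi$ is also positively homogeneous, we speak of *recursive multiple priors*.

**Remark 2.4.** Conditional preferences are local: $\pi_t(1_SY)=1_S\pi_t(Y)$ for $S\in\mathcal F_t$; see [4]. By relevance, Definition 2.3 gives the usual recursion $\pi_t=\pi_t\circ\pi_{t+1}$. Indeed, both $Y'=\pi_t(Y)$ and $Y'=\pi_t(\pi_{t+1}(Y))$ satisfy
$$\pi(1_S(Y'-Z))=\pi(1_S(Y-Z))\qquad(S\in\mathcal F_t,\ Z\in L^\infty_t).$$
Take $Z$ to be one of them and $S$ the event where the other is smaller. Relevance gives $P(S)=0$.

Similarly, if $Y_n\uparrow Y$, then $\pi(\pi_t(Y_n)-\pi_t(Y))=\pi(Y_n-\pi_t(Y))\to0$. Hence $\pi_t$ is continuous from below.

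### 2.2 The Agent's Game against Nature

For a stopping time $\tau$, let
$$\alpha_\tau(Q):=\sup_{Y\in L^\infty_\tau}\big(\pi(Y)-E^Q[Y]\big).$$
This is the minimal penalty for payoffs known at $\tau$. It is a number, and its definition does not require time-consistency. We have $0\le\alpha_\tau\le\alpha_T=\alpha$, and therefore
$$\pi(Y)=\min_Q\big(E^Q[Y]+\alpha_\tau(Q)\big)\qquad(Y\in L^\infty_\tau).\tag{2}$$

**Definition 2.5.** The *value* and the *upper value* of a payoff process $X$ are
$$V(X):=\sup_\tau\pi(X_\tau),\qquad \overline V(X):=\inf_Q\sup_\tau\big(E^Q[X_\tau]+\alpha_\tau(Q)\big).$$
The preference has the *minimax property* if $V(X)=\overline V(X)$ for every $X$.

By (2), this is (1), and $V\le\overline V$ always holds. The infimum in $\overline V$ is attained, because the function being minimized is weakly lower semicontinuous and at least $\alpha(Q)-\|X_T\|_\infty$.

**Notation 2.6.** Let $t<T$, $X'\in L^\infty_t$ and $X''\in L^\infty$. The *two-date problem* $(X',X'')$ has $X_t=X'$, $X_T=X''$, and $X_s=-K$ at all other dates, where $K\ge\|X'\|_\infty\vee\|X''\|_\infty$. For $S\in\mathcal F_t$, let $\sigma_S$ equal $t$ on $S$ and $T$ elsewhere. Since $X_\tau\le X_{\sigma_S}$ for $S=\{\tau=t\}$,
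$$V(X)=\sup_{S\in\mathcal F_t}\pi\big(X'1_S+X''1_{S^c}\big).$$

## 3 Variational Martingales and the Direct Implication

The next result is the discrete-time counterpart of [1, Theorem 3.1]. We include a short proof based on the Doob decomposition of [6]; see also [14].

**Proposition 3.1.** *A time-consistent preference has the minimax property.*

*Proof.* Let $U_T=X_T$ and $U_t=\max\{X_t,\pi_t(U_{t+1})\}$, and put
$$M_t:=U_t+\sum_{s<t}\big(U_s-\pi_s(U_{s+1})\big).$$
Then $\pi_t(M_{t+1})=M_t$ and $X\le M$, with equality at $\tau^*:=\min\{t:U_t=X_t\}$.

For a stopping time $\tau$ and $Y\in L^\infty_\tau$, set $Z_t:=Y+\sum_{s<t}1_{\{\tau\le s\}}(M_{s+1}-M_s)$. On $\{\tau\le t\}$, the variable $Z_t$ is $\mathcal F_t$-measurable. On $\{\tau>t\}$, we have $Z_{t+1}=Z_t$. Locality gives $\pi_t(Z_{t+1})=\pi_t(Z_t)$, and hence
$$\pi(Y+M_T-M_\tau)=\pi(Y).\tag{3}$$
In particular, $\pi(M_\tau)=\pi(M_T)=U_0$ for every $\tau$. Thus $V(X)\ge\pi(X_{\tau^*})=U_0$.

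Let $Q^*$ be a worst-case distribution for $M_T$. By (3), $\pi(Y)\le E^{Q^*}[Y-M_\tau]+U_0$ for all $Y\in L^\infty_\tau$. This means
$$E^{Q^*}[M_\tau]+\alpha_\tau(Q^*)\le U_0.\tag{4}$$
Since $X\le M$, we obtain $\overline V(X)\le U_0$. □

Charging nature the full penalty, regardless of when the agent stops, leads to
$$\widehat V(X):=\inf_Q\Big(\sup_\tau E^Q[X_\tau]+\alpha(Q)\Big)\ge\overline V(X).$$

**Proposition 3.2.** *We have $V=\widehat V$ for all payoff processes if and only if $\pi$ is positively homogeneous and has the minimax property.*

*Proof.* Suppose $V=\widehat V$. The minimax property follows at once. If $\pi(Y)=0$, the two-date problem $(0,Y)$ with $t=0$ has value zero. For $\lambda\in[0,1]$, concavity then gives
$$0\le\pi(\lambda Y)\le\inf_Q\big(\max\{0,E^Q[Y]\}+\alpha(Q)\big)=\widehat V(X)=0.$$
By cash invariance and rescaling, $\pi$ is positively homogeneous.

Conversely, under homogeneity $\alpha$ takes only the values $0$ and $\infty$. Since $0\le\alpha_\tau\le\alpha_T=\alpha$, we get $\widehat V=\overline V$. □

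Thus the identity $V=\widehat V$, stated in Theorem 4.2 of the discussion paper [6], cannot extend beyond multiple priors. This is why we work with (1).

## 4 Main Results

### 4.1 Discrete Information

**Definition 4.1.** Let $N_t$ be the complement of the union of the atoms of $\mathcal F_t$. The filtration is *discrete* if $Y1_{N_t}$ is $\mathcal F_t$-measurable for every $t$ and every $Y\in L^\infty$.

In words, nothing further is learned once a continuous signal has arrived. The condition holds in particular if each $\mathcal F_t$ with $t<T$ is generated by a finite or countable partition.

**Theorem 4.2.**

(a) *On a discrete filtration, a preference has the minimax property if and only if it is time-consistent.*

(b) *On every other filtration, some preference given by the minimum of two expectations has the minimax property and is not time-consistent.*

*Proof.* See Appendix A.1. □

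Part (a) constructs the conditional preferences from the minimax identity. Part (b) uses the purification idea of [5] and is in the spirit of [3].

### 4.2 Continuous Information and Law Invariance

A preference is *law invariant* if $\pi(Y)$ depends only on the law of $Y$ under $P$.

**Assumption 4.3.** *For some $t<T$, there are an $\mathcal F_t$-measurable variable $\xi$, uniform on $(0,1)$, and an event $C$ of probability $1/2$ that is independent of $\mathcal F_t$.*

Such a filtration falls under Theorem 4.2(b). Law invariance nevertheless restores the converse.

**Theorem 4.4.** *Under Assumption 4.3, the following are equivalent for a law-invariant preference $\pi$.*

(a) *$\pi$ has the minimax property.*

(b) *$\pi$ is time-consistent.*

(c) *Either $\pi(Y)=E[Y]$ for all $Y$, or there is $\theta\in(0,\infty)$ such that*
$$\pi(Y)=-\theta\ln E\big[e^{-Y/\theta}\big]\qquad(Y\in L^\infty).$$

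*Proof.* Replacing expectations by conditional expectations shows that (c) implies (b). Proposition 3.1 shows that (b) implies (a). For the remaining implication, see Appendix A.2. □

The conclusion does not depend on discrete time or on jumps in the payoff.

**Corollary 4.5.** *Consider the augmented filtration of a Brownian motion on a compact time interval, and define $V$ and $\overline V$ using all its stopping times. If a law-invariant preference satisfies $V(X)=\overline V(X)$ for all bounded adapted $X$ with continuous paths, then it has the form in Theorem 4.4(c).*

*Proof.* See Appendix A.3. □

Combining the two theorems with Proposition 3.2 settles the full-penalty identity as well.

**Corollary 4.6.** *On a discrete filtration, $V=\widehat V$ holds for all payoff processes exactly for recursive multiple priors. Under Assumption 4.3, the only law-invariant preference with this property is the expectation.*

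### 4.3 Worst-Case Bayesian Behavior

On an arbitrary filtration, we obtain a converse by requiring that the worst-case model deliver the optimal rules as well as the value.

**Definition 4.7.** The agent is a *worst-case Bayesian* if for every payoff process $X$ there is a distribution $Q^*$ such that

(i) $V(X)=\sup_\tau E^{Q^*}[X_\tau]+\alpha(Q^*)$;

(ii) every maximizer of $\tau\mapsto E^{Q^*}[X_\tau]$ maximizes $\tau\mapsto\pi(X_\tau)$.

**Theorem 4.8.** *Let $\pi$ be strictly monotone, that is, $\pi(Y)>\pi(Y')$ whenever $Y\ge Y'$ and $P(Y>Y')>0$. On any filtration, the agent is a worst-case Bayesian if and only if she has recursive multiple priors.*

*Proof.* See Appendix A.4. □

Sufficiency is essentially due to [20]. It is observed in [6] that this behavior is lost for some variational preferences. Theorem 4.8 shows that it is lost for every strictly monotone one outside the recursive multiple priors class.

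## 5 Examples

### 5.1 Multiplier and Constraint Preferences

Multiplier preferences have $\alpha=\theta H$ and satisfy (1). They do not satisfy $V=\widehat V$. For example, let $T=\theta=1$, let $X_1$ equal $0$ or $\ln3$ with equal probabilities, and put $X_0=\pi(X_1)=\ln\frac32$. Then
$$V(X)=\ln\tfrac32<0.41,\qquad \widehat V(X)\ge\pi\big(\tfrac12(X_0+X_1)\big)>0.43.$$

Robust control also uses the constraint preferences
$$\pi(Y)=\min\{E^Q[Y]:H(Q)\le\eta\},\qquad 0<\eta<\infty,$$
which are linked to multiplier preferences by a Lagrange multiplier [10]. Theorem 4.4 separates the two classes. Under Assumption 4.3, every such constraint preference has a stopping problem in which (1) fails.

### 5.2 Average Value at Risk and Its Generalization

Let $\pi(Y)=\min\{E[DY]:0\le D\le2,\ E[D]=1\}$, the mean of the worst half of the outcomes. Under Assumption 4.3, take $A=\{\xi>1/2\}$ and
$$X'=1_A+2\cdot1_{A^c},\qquad X''=3\cdot1_{A\cap C}+2\cdot1_{A^c}.$$
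Suppose the agent stops early on a fraction $s$ of $A$. The worst half of her outcomes consists of $0$, $1$ and $2$, with probabilities $(1-s)/4$, $s/2$ and $(1-s)/4$. Hence
$$V(X)=1,\qquad \overline V(X)=\widehat V(X)\ge\pi\big(\tfrac12(X'+X'')\big)=\tfrac54.$$

The static generalized average value at risk considered in [6] has, after normalization, the penalty $c(\|D\|_q^d-1)$ with $c>0$, $d>1$ and $1<q\le\infty$. It defines a law-invariant preference that is not of the form in Theorem 4.4(c). Under Assumption 4.3, it therefore lacks the minimax property for every choice of parameters.

## 6 Conclusions

For the preferences of Assumption 2.1, time-consistency is necessary for the minimax theorem on every discrete filtration. It remains necessary under Assumption 4.3 if the preference is law invariant, and there the minimax theorem singles out relative entropy among all nontrivial penalties. All our converses use only problems with two effective exercise dates.

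Two questions remain. We have no structural description of the minimax property when information is not discrete and the preference is not law invariant. Also, our proofs use bounded payoffs of arbitrarily large size, so they do not describe the preferences that satisfy (1) only for payoffs in a fixed interval.

## A Proofs

### A.1 Proof of Theorem 4.2

**Lemma A.1.** *Let $\pi$ have the minimax property, and let $A$ be an atom of $\mathcal F_t$, $t<T$. For every $Y\in L^\infty$, there is a number $\pi_A(Y)$ such that*
$$\pi(Y1_A+W)=\pi\big(\pi_A(Y)1_A+W\big)\tag{5}$$
*for all $W\in L^\infty$ that vanish on $A$.*

*Proof.* Let $\mathcal W$ be the space of these $W$. The set
$$O:=\{W\in\mathcal W:\pi(c1_A+W)>0\text{ for some }c\in\mathbb R\}$$
is convex, norm-open in $\mathcal W$, and contains $1_{A^c}$. On $O$, define
$$\varphi(W):=\inf\{c:\pi(c1_A+W)\ge0\},\qquad \psi(W):=\inf\{c:\pi((Y+c)1_A+W)\ge0\}.$$
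Relevance and concavity give $\pi(c1_A)\to-\infty$ as $c\to-\infty$. Since $Y$ and $W$ are bounded, $\varphi$ and $\psi$ are finite. They are convex, and by continuity
$$\pi(\varphi(W)1_A+W)=0=\pi\big((Y+\psi(W))1_A+W\big).\tag{6}$$

We show that $\varphi$ and $\psi$ have a common subgradient at each $W\in O$. Consider the two-date problem
$$X'=\varphi(W)1_A-\|W\|_\infty1_{A^c},\qquad X''=(Y+\psi(W))1_A+W.$$
Because $A$ is an atom, every stopped payoff is dominated by one of the two payoffs in (6). These are obtained at $\sigma_A$ and at $T$. Thus $V(X)=0$, and the minimax property gives a single $Q$ with
$$E^Q[\varphi(W)1_A+W]+\alpha_{\sigma_A}(Q)\le0,\qquad E^Q[X'']+\alpha(Q)\le0.\tag{7}$$
If $Q(A)=0$, then (2) and (7) would give $\pi(c1_A+W)\le0$ for all $c$, contrary to $W\in O$. So $Q(A)>0$.

For $W'\in O$, apply (2) to the two payoffs in (6) with $W'$ in place of $W$, and use (7). For both $f=\varphi$ and $f=\psi$, this yields
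$$0\le Q(A)\big(f(W')-f(W)\big)+E^Q[W'-W].$$
Hence $-E^Q[\,\cdot\,]/Q(A)$ is a common subgradient.

On any open line segment in $O$, the two functions are locally Lipschitz, and their derivatives therefore agree outside a countable set. It follows that $\varphi-\psi$ is a constant on $O$. Call it $\pi_A(Y)$. For $W\in O$ and $c\in\mathbb R$, we now have
$$\pi(c1_A+W)\ge0\iff\pi\big((Y+c-\pi_A(Y))1_A+W\big)\ge0.\tag{8}$$

Finally, let $W\in\mathcal W$ be arbitrary, and let $m$ be strictly less than the larger side of (5). Then $W-m1_{A^c}\in O$. Apply (8) to this element with $c=\pi_A(Y)-m$. It shows that both sides of (5) are at least $m$. Hence they are equal. □

*Proof of Theorem 4.2(a).* By Proposition 3.1, only necessity remains. Let $A$ be an atom of $\mathcal F_t$, $t<T$. By (5) and cash invariance, $\pi((Y-m)1_A)=\pi((\pi_A(Y)-m)1_A)$. Relevance therefore gives
$$\pi_A(Y)=\max\{m:\pi((Y-m)1_A)\ge0\}.$$
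Consequently $\pi_A$ depends only on $Y1_A$ and is monotone, concave, cash invariant and normalized. Since the filtration is discrete,
$$\pi_t(Y):=\sum_{A\text{ atom of }\mathcal F_t}\pi_A(Y)1_A+Y1_{N_t}$$
defines a conditional preference.

By (5), we may replace $Y$ by $\pi_A(Y)$ on one atom after another without changing $\pi(Y)$. There are at most countably many atoms, so bounded convergence gives $\pi(Y)=\pi(\pi_t(Y))$. For $t=T$, take the identity. □

*Proof of Theorem 4.2(b).* Let $t$ be the first date at which the condition of Definition 4.1 fails. Then $1\le t<T$. Since the condition holds at $t-1$, there are an atom $B$ of $\mathcal F_{t-1}$ and $Y_0\in L^\infty$ such that $Y_01_A$ is not $\mathcal F_t$-measurable, where $A:=B\cap N_t$.

Let $Z$ be a nonzero multiple of $1_A(Y_0-E[Y_0|\mathcal F_t])$ with $|Z|\le1/2$. Define the preference
$$\pi(Y):=\min_{|\lambda|\le1}E[(1+\lambda Z)Y]=E[Y]-|E[ZY]|.$$

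Fix $X$. On $B$, a stopping time is either a constant less than $t$, or is at least $t$ throughout. For stopping times of the first kind, $E[ZX_\tau]=0$; let $a$ be the supremum of $E[X_\tau]$ over them. Those of the second kind can be replaced on $A$ by any stopping time that is at least $t$; let $b$ be the supremum of $E[1_{A^c}X_\tau]$ over them. With
$$\Gamma:=\big\{(E[1_AX_\tau],E[ZX_\tau]):\tau\ge t\big\},$$
we obtain
$$V(X)=\max\Big\{a,\ b+\sup_{(x,y)\in\Gamma}\min_{|\lambda|\le1}(x+\lambda y)\Big\},$$
$$\overline V(X)\le\max\Big\{a,\ b+\min_{|\lambda|\le1}\sup_{(x,y)\in\Gamma}(x+\lambda y)\Big\}.$$
Two stopping times that are at least $t$ can be pasted along any $\mathcal F_t$-measurable subset of $A$, and $\mathcal F_t$ is atomless on $A$. By Lyapunov's convexity theorem, the bounded set $\Gamma$ is convex. The finite-dimensional minimax theorem now gives $\overline V(X)\le V(X)$.

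Suppose that $\pi$ were time-consistent. Since $\pi=E$ on $L^\infty_t$, we would have $\pi(Y)=E[\pi_t(Y)]$. Locality would then give
$$\pi(1_SZ-1_{S^c}Z)=\pi(1_SZ)+\pi(-1_{S^c}Z)\qquad(S\in\mathcal F_t).$$
Choose $S$ with $E[1_SZ^2]=\frac12E[Z^2]$. The left side is $0$ and the right side is $-E[Z^2]<0$, a contradiction. □

### A.2 Proof of Theorem 4.4

Throughout this subsection, Assumption 4.3 holds, and $\pi$ is law invariant and has the minimax property. We apply that property only to two-date problems in which $X'$ is a function of $\xi$ and $X''$ is a function of $(\xi,1_C)$.

Let $\mathcal D$ be the set of nonincreasing, right-continuous probability densities on $(0,1)$, and write $\alpha(d):=\alpha(d(\xi))$. By [8, Section 4.5], $\alpha$ depends only on the law of the density, and
$$\pi(Y)=\min_{d\in\mathcal D}\Big(\int q_Y\,d+\alpha(d)\Big).\tag{9}$$
Here $q_Y$ is the quantile function of $Y$, and integrals without a specified domain are Lebesgue integrals over $(0,1)$.

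Let $\mathcal L$ be the convex cone of strictly increasing Lipschitz functions on $[0,1]$. For $q\in\mathcal L$, put
$$g_{\beta,q}:=\frac{e^{-\beta q}}{\int e^{-\beta q}}.$$

**Lemma A.2 (Worst cases are exponential).** *If $q\in\mathcal L$ and $d$ attains the minimum in (9) for $Y=q(\xi)$, then $d=g_{\beta,q}$ for some $\beta\in[0,\infty)$.*

*Proof.* Let $\mu$ be the law of $q(\xi)$, let $F$ be its distribution function, and put $I:=(q(0),q(1))$. Let $u$ be a primitive of $d\circ F$ on $I$. It is concave and nondecreasing, with right derivative $u'=d\circ F$.

*Step 1: a first-order bound.* Fix a compact interval $J\subset I$. Suppose that the distribution function $\widetilde F$ of $\widetilde Y$ equals $F$ outside $J$, and that $|\widetilde F-F|\le a$ for a small $a>0$. With $\Psi(p):=\int_0^pd$, formula (9) and Fubini's theorem give
$$\pi(\widetilde Y)-\pi(q(\xi))\le\int(q_{\widetilde Y}-q)\,d=\int_J\big(\Psi(F(x))-\Psi(\widetilde F(x))\big)\,dx.$$
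Since $d$ is monotone,
$$\pi(\widetilde Y)-\pi(q(\xi))\le\int_Ju'(x)\big(F(x)-\widetilde F(x)\big)\,dx+a\,\omega(a),\tag{10}$$
where
$$\omega(a):=\int_J\big(d(F(x)-a)-d(F(x)+a)\big)\,dx.$$
The function $d$ is bounded near the compact set $F(J)\subset(0,1)$. It is continuous at $F(x)$ for all but countably many $x\in J$, because $F$ is strictly increasing on $I$. Hence $\omega(a)\to0$ as $a\downarrow0$.

*Step 2: side bets.* We claim that
$$\tfrac12u(c+\varepsilon)+\tfrac14u(x-\varepsilon)+\tfrac14u(y-\varepsilon)\le\max\big\{u(c),\ \tfrac12u(x)+\tfrac12u(y)\big\}\tag{11}$$
whenever all six arguments lie in $I$. Here $\varepsilon$ may have either sign.

Suppose not. By continuity, there are $\delta,\kappa>0$ and a compact interval $J\subset I$ with the following property. After adding any common number in $[0,\delta]$ to $c,x,y$, all six arguments lie in $J$, and the left side exceeds the right side by at least $\kappa$.

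Let $\nu$ be the convolution of the uniform law on $[0,\delta]$ with the law giving masses $\frac12,\frac14,\frac14$ to $c+\varepsilon,x-\varepsilon,y-\varepsilon$. It is carried by $J$ and has a bounded density. Since $q$ is Lipschitz, $\mu$ dominates a positive multiple of Lebesgue measure on $I$. Thus $(\mu-a\nu)/(1-a)$ is a probability measure for all small $a>0$.

Construct the following as mutually independent functions of $\xi$:

- an event $A$ of probability $a$ and an event $B$ of probability $1/2$;
- a variable $\zeta$, uniform on $[0,\delta]$;
- a variable $W$ with law $(\mu-a\nu)/(1-a)$.

Consider the two-date problem
$$X'=(c+\zeta)1_A+W1_{A^c},\qquad X''=(x1_C+y1_{C^c}+\zeta)1_A+W1_{A^c},$$
and the $\mathcal F_t$-measurable bet $Z:=\varepsilon1_A(1_B-1_{B^c})$. Both
$$Y_1:=X_{\sigma_B}+Z\in L^\infty_{\sigma_B}\qquad\text{and}\qquad Y_2:=X_{\sigma_{B^c}}-Z\in L^\infty_{\sigma_{B^c}}$$
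have law $\mu$. For any $Q$, bound $\pi(Y_1)$ and $\pi(Y_2)$ by (2) and take the average. The bet cancels, so
$$\overline V(X)\ge\pi(q(\xi)).\tag{12}$$

Now let $S\in\mathcal F_t$ and $\widetilde Y=X_{\sigma_S}$. The variables $\widetilde Y$ and $Y_1$ agree outside $A$ and lie in $J$ on $A$. Thus (10) applies, and its integral term equals $E[1_A(u(\widetilde Y)-u(Y_1))]$. Since $C$ is independent of $\mathcal F_t$,
$$E[1_Au(\widetilde Y)]\le E\Big[1_A\max\big\{u(c+\zeta),\tfrac12u(x+\zeta)+\tfrac12u(y+\zeta)\big\}\Big]\le E[1_Au(Y_1)]-\kappa a.$$
This bound is uniform in $S$. Hence $V(X)\le\pi(q(\xi))-\kappa a+a\omega(a)$. For small $a$, this contradicts (12) and the minimax property. So (11) holds.

*Step 3: the functional equation.* Suppose that $u(c)=\frac12(u(x)+u(y))$ and that $u$ is differentiable at $c,x,y$. The left side of (11) is then maximal at $\varepsilon=0$. Differentiating gives
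$$u'(c)=\tfrac12\big(u'(x)+u'(y)\big).\tag{13}$$

Let $b:=\sup\{x\in I:u'(x)>0\}$. As $d$ is a density, $b>q(0)$, and $u$ is strictly increasing on $I_+:=(q(0),b)$. The function $G:=u'\circ u^{-1}$ on $u(I_+)$ is nonincreasing and right-continuous. By (13),
$$G\big(\tfrac{v+w}2\big)=\tfrac12\big(G(v)+G(w)\big)$$
whenever the three arguments avoid a fixed countable set. Shifting all three slightly to the right and passing to the limit removes this restriction.

A monotone solution of Jensen's equation is affine. Therefore $u'=G_0-\beta u$ on $I_+$ for constants $G_0$ and $\beta\ge0$. It follows that $u'(x)$ is a positive multiple of $e^{-\beta x}$ on $I_+$.

Suppose that $b<q(1)$. Choose $y\in(b,q(1))$, so that $u(y)=u(b)$ and $u'(y)=0$. For $x\in I_+$, the corresponding point $c$ lies in $(x,b)$, and (13) gives $e^{-\beta(c-x)}=1/2$. This is impossible as $x\uparrow b$. Hence $I_+=I$, and $d=u'\circ q=g_{\beta,q}$. □

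The exponent $\beta$ may still depend on $q$. The next lemma controls this dependence.

**Lemma A.3 (Level sets are entropy balls).** *For each $r>0$, there is $\eta(r)\in[0,\infty)$ such that $\{\alpha\le r\}=\{H\le\eta(r)\}$.*

*Proof.* Define
$$\rho(q):=\min\Big\{\int q\,d:\ d\in\mathcal D,\ \alpha(d)\le r\Big\},\qquad m(\beta,q):=\int q\,g_{\beta,q}.$$
The minimum exists by weak compactness. For $q\in\mathcal L$, the derivative $\partial_\beta m$ is minus the variance of $q$ under $g_{\beta,q}$, so it is negative. Also, $m(\beta,q)\downarrow q(0)$ as $\beta\to\infty$.

*Step 1: for $q\in\mathcal L$, some $g_{\beta,q}$ with $0\le\beta<\infty$ attains $\rho(q)$.* Let $d^*$ be a minimizer. Since $\min\alpha=0<r$, Slater's condition holds. There is therefore $\kappa\ge0$ such that $d^*$ minimizes $\int q\,d+\kappa\alpha(d)$ over $\{d\in\mathcal D:\alpha(d)<\infty\}$. If $\kappa>0$, apply Lemma A.2 to $q/\kappa$.

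If $\kappa=0$, let $d_n$ attain (9) for the quantile function $nq$. By Lemma A.2, $d_n=g_{\beta_n,q}$ with $\beta_n\ge0$. We have
$$n\int q\,d_n+\alpha(d_n)\le n\int q\,d^*+\alpha(d^*),\qquad \int q\,d_n\ge\int q\,d^*.$$
Thus $\alpha(d_n)\le r$ and $m(\beta_n,q)\to\int q\,d^*>q(0)$. Consequently $\beta_n$ converges to a finite $\beta$. By lower semicontinuity of $\alpha$, the density $g_{\beta,q}$ attains $\rho(q)$.

*Step 2: the entropy of this minimizer does not depend on $q$.* Let $q_s=(1-s)q_0+sq_1$ with $q_0,q_1\in\mathcal L$. Let $g_s=g_{\beta(s),q_s}$ be the minimizer from Step 1. Its exponent is the unique solution of
$$m(\beta(s),q_s)=\rho(q_s).$$
The right side is Lipschitz in $s$, while $m(\beta,q_s)$ is smooth in $(\beta,s)$ with $\partial_\beta m<0$. By the implicit function theorem, $\beta(s)$ is Lipschitz on $[0,1]$. Hence so is $H(g_s)$.

Fix $s\in(0,1)$ at which $\beta$ is differentiable. The function $s'\mapsto\int q_s\,g_{s'}$ is minimal at $s'=s$, since every $g_{s'}$ is feasible for $\rho(q_s)$. Therefore $\int q_s\dot g_s=0$. Together with $\int\dot g_s=0$, this gives
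$$\frac{d}{ds}H(g_s)=\int\dot g_s\ln g_s=-\beta(s)\int q_s\dot g_s=0.$$
So the entropy has the same finite value $\eta(r)$ for all $q\in\mathcal L$.

*Step 3: equality of the sets.* By the Gibbs variational principle, $g_{\beta,q}$ minimizes $\int q\,d$ among densities with $H(d)\le H(g_{\beta,q})$. This includes $\beta=0$, when only one density is feasible. Hence
$$\rho(q)=\min\Big\{\int q\,d:\ d\in\mathcal D,\ H(d)\le\eta(r)\Big\}\qquad(q\in\mathcal L).$$
Every bounded quantile function is a bounded almost everywhere limit of members of $\mathcal L$. By uniform integrability, the identity extends to all bounded quantile functions.

Both $\{\alpha\le r\}$ and $\{H\le\eta(r)\}$ are law invariant. By the Hardy–Littlewood inequality, they thus give the same minimum of $E[DY]$ for every $Y\in L^\infty$. Both are closed and convex in $L^1$, so they coincide. □

**Lemma A.4.** *We have $\alpha=k\circ H$, where $k(\infty)=\infty$ and, on $[0,\infty)$, the function $k$ is nondecreasing, lower semicontinuous, convex and not identically zero, with $k(0)=0$.*

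*Proof.* Put $k(h):=\inf\{r>0:h\le\eta(r)\}$, with $\inf\emptyset=\infty$. Lemma A.3 gives $\alpha=k\circ H$. Every $h\in[0,\infty)$ is the entropy of some density, so $\{k\le r\}=[0,\eta(r)]$ for $r>0$. This proves all assertions except convexity.

For $h\ge0$ and small $p>0$, consider the density
$$D_{h,p}:=1-w+\frac wp1_{\{\xi\le p\}},\qquad w:=\frac h{\ln(1/p)}.$$
It is affine in $h$. As $p\downarrow0$,
$$H(D_{h,p})=(1-p)(1-w)\ln(1-w)+\big(w+p(1-w)\big)\ln\Big(1-w+\frac wp\Big)\longrightarrow h.$$

Let $h=\lambda h_0+(1-\lambda)h_1$ with $\lambda\in(0,1)$, and let $s\in(0,1)$. For small $p$, we have $H(D_{sh_i,p})\le h_i$ for $i=0,1$. Convexity of $\alpha$ gives
$$k\big(H(D_{sh,p})\big)\le\lambda k(h_0)+(1-\lambda)k(h_1).$$
Let $p\downarrow0$ and then $s\uparrow1$, and use lower semicontinuity. □

Lemma A.4 has two consequences that we need.

First, suppose that the law of $\widetilde Y$ is the mixture of the laws of $Y'$ and $Y$ with weights $w$ and $1-w$. Then
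$$\pi(\widetilde Y)\le w\pi(Y')+(1-w)\pi(Y).\tag{14}$$
To see this, take worst-case densities $D'$ for $Y'$ and $D$ for $Y$. As the space is atomless, it carries a pair whose law is the same mixture of the laws of $(Y',D')$ and $(Y,D)$. The second component is a density with entropy $wH(D')+(1-w)H(D)$. Law invariance and convexity of $k$ yield (14).

Second, for every density $D$,
$$\alpha\big(E[D|\mathcal F_t]\big)\le\alpha_t(D).\tag{15}$$
Indeed, conditioning a density does not increase its entropy. The robust representation therefore gives $\pi(Z)\le\pi(E[Z|\mathcal F_t])$ for all $Z\in L^\infty$. Hence
$$\pi(Z)-E\big[E[D|\mathcal F_t]\,Z\big]\le\pi\big(E[Z|\mathcal F_t]\big)-E\big[D\,E[Z|\mathcal F_t]\big]\le\alpha_t(D).$$

*Proof that (a) implies (c) in Theorem 4.4.* Let $\theta_0:=\lim_{h\downarrow0}k(h)/h\in[0,\infty]$. It suffices to show that $k(h)=\theta_0h$ for all finite $h>0$. Lemma A.4 then gives $\theta_0>0$. The case $\theta_0=\infty$ is the expectation, and the case $\theta_0<\infty$ is the entropic formula.

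Suppose instead that $k(h_1)>\theta_0h_1$ for some finite $h_1>0$. Choose $\theta$ with $\theta_0<\theta<k(h_1)/h_1$. The function $k(h)-\theta h$ is convex and lower semicontinuous. It vanishes at $0$, is negative for small $h>0$, and is positive for $h\ge h_1$. It therefore has a smallest minimizer $h^*>0$, and the right derivative of $k$ satisfies
$$k'_+(h)<\theta\qquad(0<h<h^*).\tag{16}$$

Let $A:=\{\xi>1/2\}$ and
$$Y:=\lambda\big(\xi1_{A^c}+(1+1_C)1_A\big),\qquad g:=\frac{e^{-Y/\theta}}{E[e^{-Y/\theta}]}.$$
The entropy of $g$ is continuous in $\lambda$ and vanishes at $\lambda=0$. It tends to infinity with $\lambda$, since $g$ concentrates on $\{\xi\le\delta\}$ for every $\delta>0$. Fix $\lambda>0$ with $H(g)=h^*$.

For densities of finite entropy, write
$$E[DY]+\alpha(D)=\big(E[DY]+\theta H(D)\big)+\big(k(H(D))-\theta H(D)\big).$$
The density $g$ is the unique minimizer of the first bracket, and it also minimizes the second. So it is the unique worst-case density for $Y$.

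By continuity, there is $c\in[\lambda,2\lambda]$ such that the $\mathcal F_t$-measurable payoff $Y':=c1_A+Y1_{A^c}$ satisfies $\pi(Y')=\pi(Y)$. Consider the two-date problem $(Y',Y)$. The law of $X_{\sigma_S}$ is a mixture of the laws of $Y'$ and $Y$, with weight $P(S|A)$ on the former. By (14), $V(X)=\pi(Y)$. The minimax property gives a distribution $Q$ with
$$E^Q[Y]+\alpha(Q)\le\pi(Y),\qquad E^Q[Y']+\alpha_t(Q)\le\pi(Y').$$
By the first inequality, $Q$ has density $g$. By the second and (15), $g':=E[g|\mathcal F_t]$ is a worst-case density for $Y'$.

The density $g'$ is bounded away from zero and equals $g$ on $A^c$. It is not constant, and $g$ is not $\mathcal F_t$-measurable. The strict Jensen inequality gives $0<h':=H(g')<h^*$.

Let $\Delta$ be the multiple of $(\frac14-\xi)1_{A^c}$ for which $E[\Delta Y']=-\theta$. Then $E[\Delta]=0$ and $E[\Delta\ln g']=1$. For small $\varepsilon>0$, the function $g'+\varepsilon\Delta$ is thus a density with entropy $h'+\varepsilon+O(\varepsilon^2)$. Replacing $g'$ by it changes $E[DY']+k(H(D))$ by
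$$\varepsilon\big(k'_+(h')-\theta\big)+o(\varepsilon).$$
By (16), this is negative for small $\varepsilon$. This contradicts the worst-case property of $g'$. □

### A.3 Proof of Corollary 4.5

After rescaling, let $(B_s)_{0\le s\le5}$ be the Brownian motion and $(\mathcal G_s)$ its filtration. With $\Phi$ the standard normal distribution function, put
$$\xi:=\Phi(B_1),\qquad \xi':=\Phi(B_2-B_1),\qquad C:=\{B_4>B_3\}.$$
The three-date filtration $(\mathcal G_0,\mathcal G_2,\mathcal G_5)$ satisfies Assumption 4.3. Let $X$ be a two-date problem on it in which $X'$ is a function of $\xi$ and $X''$ is a function of $(\xi,1_C)$.

Let $X^c$ interpolate linearly between the values
$$-K,\ -K,\ X',\ -K,\ -K,\ X''$$
at the times $0,1,\dots,5$. This process is bounded, continuous and adapted. Restricting to stopping times with values in $\{0,2,5\}$ shows that $\overline V(X)\le\overline V(X^c)$.

For any stopping time $\tau$, we have $X^c_\tau\le X'1_S+X''1_{S^c}$, where $S:=\{\tau\le3\}\in\mathcal G_3$. The event $S':=\{\xi'\le P(S|\xi)\}$ belongs to $\mathcal G_2$, and $(\xi,1_{S'},1_C)$ has the same law as $(\xi,1_S,1_C)$. Law invariance gives $V(X^c)\le V(X)$.

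Thus $\overline V(X)=V(X)$ for all problems used in Appendix A.2, and that proof applies. □

### A.4 Proof of Theorem 4.8

By Proposition 3.2, either of the two properties implies positive homogeneity. Hence $\alpha$ is zero on a set $\mathcal Q$ and infinite elsewhere. Strict monotonicity gives $Q(A)\ge\pi(1_A)>0$ for $Q\in\mathcal Q$ and $P(A)>0$. So every member of $\mathcal Q$ is equivalent to $P$.

*Sufficiency.* Take $M$ and $Q^*\in\mathcal Q$ from the proof of Proposition 3.1. Then $\sup_\tau E^{Q^*}[X_\tau]=U_0=V(X)$, which is (i). If $\tau$ attains this supremum, then (4) and $X\le M$ force $X_\tau=M_\tau$. Hence $\pi(X_\tau)=\pi(M_\tau)=U_0$, which is (ii).

*Necessity.* Fix $t<T$ and $Y\in L^\infty$. Let $Q$ be a worst-case distribution for $Y$, and put $y:=E^Q[Y|\mathcal F_t]$. For $n>1$, consider the two-date problem
$$X'=y,\qquad X''=y+n(Y-y).$$
Every $X_{\sigma_S}$ has $Q$-expectation $\pi(Y)$, so $V(X)\le\pi(Y)$. With $Q^*\in\mathcal Q$ as in Definition 4.7,
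$$\pi(Y)\le E^{Q^*}[Y]=\big(1-\tfrac1n\big)E^{Q^*}[X']+\tfrac1nE^{Q^*}[X'']\le V(X)\le\pi(Y).$$
Therefore both $t$ and $T$ are optimal under $Q^*$. Since $X_{\sigma_S}+X_{\sigma_{S^c}}=X'+X''$, so is every $\sigma_S$. By (ii),
$$\pi\big(y+n1_S(Y-y)\big)=\pi(Y)\qquad(S\in\mathcal F_t,\ n>1).\tag{17}$$

Letting $n\to\infty$ in (17) shows that $E^{Q'}[1_S(Y-y)]\ge0$ for all $Q'\in\mathcal Q$ and $S\in\mathcal F_t$. Since $Q\in\mathcal Q$, it follows that
$$y=\operatorname*{ess\,inf}_{Q'\in\mathcal Q}E^{Q'}[Y|\mathcal F_t]=:\pi_t(Y).$$
This formula defines a conditional preference. Taking $S=\emptyset$ in (17) gives $\pi(\pi_t(Y))=\pi(Y)$. Hence $\pi$ is time-consistent. For multiple priors this is the stability property that underlies the classical minimax results for American options; compare [8, 13]. □
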